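\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\snorm}[1]{\|#1\|_*}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\tol}{\mathit{tol}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}

\title{Truncated eigenvalue solutions from MINRES-QLP:\\
error bounds for indefinite or nearly singular symmetric systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choi, Paige, and Saunders proved that MINRES-QLP terminates with the
pseudoinverse solution of a symmetric system $Ax\approx b$. Their theorem
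separates zero eigenvalues from nonzero ones, and gives no information about
discarding eigenvalues that are merely small. We extend it, in exact
arithmetic, to the truncated eigenvalue solution with any cut-off $\theta>0$.

MINRES-QLP accumulates the orthogonal projection of $A^\dagger b$ onto
$A^m\K_j(A,b)$ with $m=2$. For every real symmetric $A$ and every $m\ge2$, a
scalar test that involves only $\theta$ and a tolerance selects a projection
whose distance from the truncated solution is at most the tolerance plus
$C_m\theta^{-1}\norm{\,|A/\theta|^{(m-1)/2}e^{-c|A|/\theta}b}$. Here $c>0$ is
absolute and $C_m$ depends only on $m$. No spectral gap, definiteness, or
compatibility is assumed, and the exponent $(m-1)/2$ is best possible. If
eigenvalues of size at most $\eta$ are separated from the others by a known
gap, then MINRES-QLP with this test attains an error of order $\sqrt\eta$, up
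to a logarithmic factor. No rule for stopping it and discarding trailing
coordinates attains a smaller order in general. Larger values of $m$ remove
this barrier.
\end{abstract}

\noindent\textbf{Key words.} MINRES-QLP, Lanczos process, pseudoinverse
solution, truncated eigenvalue decomposition, numerical rank, regularization

\smallskip
\noindent\textbf{AMS subject classifications.} 65F10, 65F20, 65F22

\section{Introduction}\label{sec:intro}

Let $A\in\mathbb{R}^{n\times n}$ be symmetric and let $b\in\mathbb{R}^n$. The
\emph{truncated eigenvalue decomposition} (TEVD) solution of $Ax\approx b$ with
cut-off $\theta\ge0$ is
\begin{equation}\label{eq:tevd}
  x(\theta)\equiv f_\theta(A)b,\qquad
  f_\theta(\lambda)\equiv
  \begin{cases}1/\lambda,&|\lambda|>\theta,\\ 0,&|\lambda|\le\theta.\end{cases}
\end{equation}
For $\theta=0$ it is the pseudoinverse solution $x^\dagger=A^\dagger b$. An
arbitrarily small change in $A$ can move an eigenvalue off zero and change
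$x^\dagger$ completely. When $A$ is singular only up to errors in its entries,
the vector of interest is therefore $x(\theta)$ for some $\theta>0$.

MINRES \cite{PS75} need not return $x^\dagger$ on an incompatible system. Choi,
Paige, and Saunders introduced MINRES-QLP and proved that its final iterate is
$x^\dagger$ \cite[Theorem~5.1]{CPS11}. In the incompatible case their proof
rests on an exact zero at the end of the diagonal of a triangular factor. Their
experiments go further: they discard trailing coordinates of the iterate and
observe good agreement with TEVD solutions \cite[section~8]{CPS11}. How to stop
when the last diagonal is small but nonzero is left as a question
\cite[section~9]{CPS11}.

Later work offers other routes to $x^\dagger$. Liu, Milzarek, and Roosta
\cite{LMR} recover it by projecting the final MINRES iterate, and Du, Fan, and
Wang \cite{DFW} treat GMRES-type methods and MINARES \cite{MOS}. These results
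again concern termination with an exact nullspace. Small eigenvalues are the
subject of the regularization theory of Nemirovskii \cite{N86} and Hanke
\cite{H95}, who treat conjugate-gradient methods and the range-restricted method
MR-II under source conditions, for data close to the range of $A$. Hucker and
Rei{\ss} \cite{HR} compare CG on the normal equations with gradient flow, and
Huang and Jia \cite{HJ} study whether MINRES and MR-II reach the accuracy of the
best truncated solution. One can also approximate $f_\theta$ by a prescribed
filter \cite{S06,FMMS,AL}, or deflate small eigenvalues explicitly \cite{MS92}.
Prescribed filters can give a sharper cut-off than the one obtained below, but
they say nothing about the data-dependent polynomials of a Lanczos solver.

Here we extend \cite[Theorem~5.1]{CPS11} from $\theta=0$ to every cut-off. We
first show that MINRES-QLP stores the orthogonal projection $z_j$ of $x^\dagger$
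onto $A^m\K_j(A,b)$ with $m=2$ (Theorem~\ref{thm:proj}). Any other $m\ge2$ is
also available from a short recurrence. We then give a scalar stopping test,
depending only on $\theta$ and a tolerance $\tol\ge0$, and prove that the index
$j_*$ it selects satisfies
\begin{equation}\label{eq:intro}
  \norm{z_{j_*}-x(\theta)}\le\tol+
  \frac{C_m}{\theta}\,\bigl\|\,|A/\theta|^{(m-1)/2}e^{-c|A|/\theta}\,b\,\bigr\|
\end{equation}
for every symmetric $A$ and every $b$ (Theorem~\ref{thm:main}). The constant
$c$ is absolute and $C_m$ depends only on $m$. The last term measures the part
of $b$ that belongs to eigenvalues near the cut-off. Its weight vanishes at the
origin and decays exponentially in $|\lambda|/\theta$. We know of no earlier
bound of this kind for MINRES-QLP.

The exponent in \eqref{eq:intro} cannot be increased (Theorem~\ref{thm:sharp}).
Suppose the unwanted eigenvalues have size at most $\eta$ and are separated from
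the others by a known gap. Then the worst-case attainable error has order
$\eta^{(m-1)/2}$, up to a logarithmic factor (Corollary~\ref{cor:gap}). For
MINRES-QLP this order is $\sqrt\eta$, and no threshold on its last diagonal can
improve it. Without a gap, \eqref{eq:intro} gives error bounds for incompatible
problems with noise in both $A$ and $b$ (Corollary~\ref{cor:noise}). All results
assume exact arithmetic.

\subsection{Notation}

We write $\norm{\cdot}$ for the 2-norm, $\ii$ for the imaginary unit, and
$\K_j=\K_j(A,b)=\operatorname{span}\{b,\dots,A^{j-1}b\}$. The real polynomials
of degree at most $j$ form $\Pol_j$, with $\Pol_{-1}=\{0\}$. The spectral
measure $\nu$ of $b$ is defined by $b^Tf(A)b=\int f\,d\nu$. It has $\ell$ atoms,
of which $\ell_0$ are nonzero. Thus $\ell_0=\ell$ if $b\in\range(A)$, and
$\ell_0=\ell-1$ otherwise. We assume $Ab\ne0$. For a fixed integer $m\ge2$ we
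put
\[
  d\nu_*\equiv\lambda^{2m}d\nu,\qquad
  \langle f,h\rangle_*\equiv\int fh\,d\nu_*,\qquad
  \snorm{f}=\norm{A^mf(A)b}.
\]
This is an inner product on $\Pol_{\ell_0-1}$ and on $\lambda\Pol_{\ell_0-1}$.

\subsection{Overview}

Section~\ref{sec:qlp} reviews MINRES-QLP and identifies the projections $z_j$.
Section~\ref{sec:poly} contains two estimates for residual polynomials. The
stopping test and the main theorem are in section~\ref{sec:stop}. We apply the
theorem to perturbed singular systems in section~\ref{sec:perturbed} and show
that it is sharp in section~\ref{sec:sharp}.

\section{MINRES-QLP}\label{sec:qlp}

The Lanczos process with $\beta_1v_1=b$ gives an orthonormal basis
$V_k=[v_1\ \cdots\ v_k]$ of $\K_k$ and tridiagonal matrices such that
$AV_k=V_{k+1}\underline{T_k}$ for $k<\ell$ and $AV_\ell=V_\ell T_\ell$.
MINRES-QLP \cite{CPS11} forms
\[
  Q_k\begin{bmatrix}\underline{T_k}&\beta_1e_1\end{bmatrix}
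  =\begin{bmatrix}R_k&t_k\\0&\phi_k\end{bmatrix},\qquad
  R_kP_k=L_k,\qquad W_k\equiv V_kP_k,
\]
with $Q_k$ and $P_k$ orthogonal, $R_k$ upper triangular, and $L_k$ lower
triangular. Both triangular factors have three diagonals. For $k=\ell$ the first
relation becomes $Q_{\ell-1}[T_\ell\ \ \beta_1e_1]=[R_\ell\ \ t_\ell]$. The
iterate is $x_k=W_ku_k$ with $L_ku_k=t_k$. If $k=\ell$ and $b\notin\range(A)$,
the last equation is dropped and the last entry of $u_\ell$ is set to zero.

\subsection{The accumulated vector}

Later steps alter only the last two columns of $W_k$ and the last two entries of
$u_k$. The contribution of the others is kept in a work vector, called
$x_{k-2}^{(2)}$ in \cite{CPS11}. To describe it, we define
\begin{equation}\label{eq:z}
  z_j\equiv\text{the orthogonal projection of $x^\dagger$ onto $A^m\K_j$},
  \qquad 0\le j\le\ell_0 .
\end{equation}
These spaces are nested and have dimension $j$, and the last one contains
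$x^\dagger$. Hence $z_0=0$ and $z_{\ell_0}=x^\dagger$, the error
$\norm{z_j-x^\dagger}$ is nonincreasing, and $\norm{z_j}$ is nondecreasing and
bounded by $\norm{x^\dagger}$.

\begin{theorem}\label{thm:proj}
Let $m=2$, $1\le j\le\ell_0$, and $\min\{j+2,\ell\}\le k\le\ell$. If $\hat W_j$
consists of the first $j$ columns of $W_k$, and $\hat u_j$ of the first $j$
entries of $u_k$, then $\hat W_j\hat u_j=z_j$. In particular,
$x_{k-2}^{(2)}=z_{k-2}$ and $x_\ell=z_{\ell_0}$.
\end{theorem}

\begin{proof}
Let $U_k$ consist of the first $k$ columns of $V_{k+1}Q_k^T$, or of
$V_\ell Q_{\ell-1}^T$ if $k=\ell$. Then $AV_k=U_kR_k$, $AW_k=U_kL_k$, and
$U_k^Tb=t_k$. The first $j$ columns $U_j$ of $U_k$ satisfy $AV_j=U_jR_j$, so they
span $A\K_j$. The columns of $AU_j$ therefore span $A^2\K_j$, which lies in
$\K_k=\range(W_k)$. Let $\hat L_j$ be the leading $j\times j$ block of $L_k$.
Since $W_k^TAU_k=L_k^T$ is upper triangular,
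\begin{equation}\label{eq:AU}
  AU_j=W_kW_k^TAU_j=\hat W_j\hat L_j^T .
\end{equation}
Thus $\hat L_j$ is nonsingular and $\hat W_j$ is an orthonormal basis of
$A^2\K_j$. Because $\range(U_j)\subseteq\range(A)$,
\[
  \hat L_j\hat W_j^Tx^\dagger=U_j^TAx^\dagger=U_j^Tb=t_j=\hat L_j\hat u_j ,
\]
and so $\hat u_j=\hat W_j^Tx^\dagger$.
\end{proof}

The same mechanism underlies the error-minimizing properties of Fridman's
method \cite{F63}, SYMMLQ \cite{PS75}, and LSLQ \cite{EOS19}.

\subsection{Higher powers of $A$}\label{sec:higher}

For any $m\ge2$, let $w_1,\dots,w_{\ell_0}$ be the Lanczos vectors for $A$ with
$\hat\beta_1w_1=A^mb$, and let $\hat\alpha_j,\hat\beta_j$ be the Lanczos
coefficients. Then $z_j=z_{j-1}+\mu_jw_j$ with $\mu_j\equiv w_j^Tx^\dagger$. The
inner product of the Lanczos recurrence with $x^\dagger$ gives
\[
  \mu_0=0,\qquad \hat\beta_1\mu_1=b^TA^{m-1}b,\qquad
  \hat\beta_{j+1}\mu_{j+1}=w_j^Tb-\hat\alpha_j\mu_j-\hat\beta_j\mu_{j-1}.
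\]
After $m$ initial products with $A$, each step needs one product and a fixed
number of vectors. Restricting a Krylov subspace by powers of $A$ is an
established device \cite{CRZ94,H95,FHH96,BOR23}. Raising $m$ by one corresponds
to an unshifted QR step on the tridiagonal matrix \cite{KG83}, so larger $m$ may
be viewed as a continuation of the QLP process.

\section{Residual polynomials}\label{sec:poly}

For $0\le j\le\ell_0$, let $p_j$ minimize $\snorm{p}$ over $p\in\Pol_j$ with
$p(0)=1$, and put $\rho_j\equiv\snorm{p_j}$. Thus $\rho_j$ is the MINRES residual
norm for the right-hand side $A^mb$. It is nonincreasing, positive for
$j<\ell_0$, and zero for $j=\ell_0$. The optimality condition is
\begin{equation}\label{eq:kernel}
  \langle p_j,f\rangle_*=\rho_j^2f(0)\qquad(f\in\Pol_j).
\end{equation}
We show that all polynomials of degree at most $j$ are well behaved near the
origin for as long as $\rho_j^2$ dominates the mass of $\nu_*$ there.

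\subsection{Localization}

The first lemma is a two-sided form of an inequality of Nemirovskii \cite{N86}
for measures on the positive axis; see also \cite{H95} and
\cite[Proposition~4.6 and Lemma~4.7]{HR}. It uses the decreasing function
\[
  \Phi(y)\equiv(1+y)e^{-y},\qquad y\ge0 .
\]

\begin{lemma}\label{lem:local}
Let $j<\ell_0$. Then $p_j(\lambda)=\prod_i(1-\xi_i\lambda)$ with real nonzero
$\xi_i$. With $a\equiv\sum_i\xi_i$ and
$\omega\equiv\max\{|a|,(\sum_i\xi_i^2)^{1/2}\}$, we have
\begin{equation}\label{eq:local}
  \rho_j^2\le\int\Phi(\omega|\lambda|)\,d\nu_*,\qquad
  |p_j(\zeta)|\le\exp\bigl(\omega|\zeta|+\tfrac12\omega^2|\zeta|^2\bigr)
  \quad(\zeta\in\mathbb{C}).
\end{equation}
\end{lemma}

\begin{proof}
Write $p=p_j$. Suppose $p=f_0f_1$, where $f_0$ is a positive quadratic. Then
\eqref{eq:kernel} with $f=\lambda^2f_1$ gives
$\int\lambda^2f_0f_1^2\,d\nu_*=0$, which is impossible because
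$\deg f_1<\ell_0$. So all zeros of $p$ are real. The second inequality in
\eqref{eq:local} follows from
$|1-\xi\zeta|^2\le\exp(-2\xi\operatorname{Re}\zeta+\xi^2|\zeta|^2)$.

The first inequality is an equality if $p=1$. Otherwise we may assume $a\ge0$,
after replacing $\lambda$ by $-\lambda$ if necessary. Put
$\xi_+=\max_i\xi_i>0$ and $\xi_-=\max\{0,\max_i(-\xi_i)\}$. We define a
polynomial $h$ and an interval $I$ in two cases.
\begin{enumerate}
\item If $2a\ge\xi_++\xi_-$, put $\alpha=2a-\xi_+$ and
\[
  h=p^2\,\frac{1+\alpha\lambda}{1-\xi_+\lambda},\qquad
  I=(-1/\alpha,\ 1/\xi_+).
\]
Here $\alpha\ge\xi_-$. Also $\alpha>0$, because $\xi_-=0$ implies $a\ge\xi_+$.
\item If $2a<\xi_++\xi_-$, then $\xi_->0$. Put $\alpha=a-(\xi_+-\xi_-)/2$ and
\[
  h=p^2\,\frac{(1+\alpha\lambda)^2}{(1-\xi_+\lambda)(1+\xi_-\lambda)},\qquad
  I=(-1/\xi_-,\ 1/\xi_+).
\]
Here $-\xi_+<\alpha<\xi_-$.
\end{enumerate}
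In both cases $h=pf$ with $f\in\Pol_j$ and $f(0)=1$, so
$\int h\,d\nu_*=\rho_j^2$. Outside $I$ we have $h\le0$. Write
$h=\prod_i(1-\chi_i\lambda)$. All factors are positive on $I$, and
$\sum_i\chi_i=0$ by the choice of $\alpha$. The $\chi_i$ include all the $\xi_i$.
They also include two numbers whose moduli sum to at least $2a$, namely
$\xi_+,-\alpha$ in case~1 and $\xi_+,-\xi_-$ in case~2. Hence
$\sum_i\chi_i^2\ge\omega^2$.

Let $\Psi(y)=y-\log(1+y)=-\log\Phi(y)$. For $y<1$ we have
$\log(1-y)+y\le-\Psi(|y|)$. This is an equality for $y\le0$, and for $0<y<1$ the
number $-y^2/2$ lies between the two sides. Moreover
$\Psi(y)/y^2=\int_0^1x(1+xy)^{-1}dx$ is decreasing, so
$\sum_i\Psi(|y_i|)\ge\Psi((\sum_iy_i^2)^{1/2})$. For $\lambda\in I$ it follows
that
\[
  \log h(\lambda)=\sum_i\bigl(\log(1-\chi_i\lambda)+\chi_i\lambda\bigr)
  \le-\Psi(\omega|\lambda|).
\]
Thus $h(\lambda)\le\Phi(\omega|\lambda|)$ for all real $\lambda$, and integration
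completes the proof.
\end{proof}

\subsection{Values near the origin}

\begin{lemma}\label{lem:eval}
Let $j<\ell_0$ and $s>0$, and suppose that
$256\int\Phi(|\lambda|/s)\,d\nu_*\le\rho_j^2$. Then for complex $\zeta$,
\begin{alignat}{2}
  |f(\zeta)|&\le\tfrac52\,\snorm{f}/\rho_j
     &\qquad&(f\in\Pol_j,\ |\zeta|\le s/8),\label{eq:eval}\\
  |p_{j+1}(\zeta)-1|&\le\tfrac12
     &&(|\zeta|\le s/100).\label{eq:next}
\end{alignat}
\end{lemma}

\begin{proof}
Write $p=p_j$ and $\rho=\rho_j$. Lemma~\ref{lem:local} and the hypothesis give
$\omega<1/s$. Hence $|p(\zeta)|\le9/2$ for $|\zeta|\le s$, and
$|p(\zeta)|\le5/4$ for $|\zeta|\le s/8$. Since $\Phi(1)=2/e$, we also have
\begin{equation}\label{eq:mass}
  \nu_*([-s,s])\le(\rho/13)^2 .
\end{equation}

We first show that
\begin{equation}\label{eq:poincare}
  \snorm{h}\le(4/s)\snorm{\lambda h}\qquad(h\in\Pol_{j-1}).
\end{equation}
By \eqref{eq:kernel}, $\Pi h\equiv h-h(0)p$ is the orthogonal projection of $h$
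onto $\lambda\Pol_{j-1}$. The map $\lambda h\mapsto\Pi h$ is symmetric on that
space, because $\langle\Pi h,\lambda f\rangle_*=\int\lambda hf\,d\nu_*$ for
$f\in\Pol_{j-1}$. If $\xi$ is an eigenvalue of this map, then
$(1-\xi\lambda)h=h(0)p$ for some $h\ne0$. So $\xi$ is zero or one of the $\xi_i$,
and therefore $\snorm{\Pi h}\le\snorm{\lambda h}/s$ for all $h$. Next we split
the integral $\rho^2h(0)=\langle p,h\rangle_*$ at $|\lambda|=s$. The
Cauchy--Schwarz inequality and \eqref{eq:mass} give
$\rho|h(0)|\le\frac12\snorm{h}+\snorm{\lambda h}/s$. Together with
$\snorm{h}\le\rho|h(0)|+\snorm{\Pi h}$, these bounds prove \eqref{eq:poincare}.

Fix $|\zeta|\le s/8$, and let $M$ be the maximum of $|f(\zeta)|$ over
$f\in\Pol_j$ with $\snorm{f}\le1$. Each such $f$ is an orthogonal sum
$f(0)p+\lambda h$ with $h\in\Pol_{j-1}$. Thus $|f(0)|\le1/\rho$, and
$\snorm{h}\le4/s$ by \eqref{eq:poincare}. It follows that
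$M\le5/(4\rho)+M/2$, which is \eqref{eq:eval}.

Finally write $p_{j+1}=p-\lambda h$ with $h\in\Pol_j$. By \eqref{eq:kernel},
$\snorm{\lambda h}^2=\rho^2-\rho_{j+1}^2\le\rho^2$. Splitting at $|\lambda|=s/8$
and using \eqref{eq:eval} and \eqref{eq:mass}, we obtain
$\snorm{h}\le\frac5{26}\snorm{h}+8\rho/s$, so $\snorm{h}\le10\rho/s$. On
$|\zeta|\le s/8$ we then have $|h(\zeta)|\le25/s$ and $|p_{j+1}(\zeta)-1|\le6$.
The Schwarz lemma gives $|p_{j+1}(\zeta)-1|\le48|\zeta|/s$, and \eqref{eq:next}
follows.
\end{proof}

\section{Stopping conditions and error estimates}\label{sec:stop}

\subsection{The test}

Write $z_j=A^mq_j(A)b$ with $q_j\in\Pol_{j-1}$. Given $\theta>0$, define
\[
  \tilde q_j\equiv(m+1)q_j+\lambda q_j',\qquad
  \Gamma_j\equiv\theta^{m+1}\max_{\pm}\bigl|\tilde q_j\bigl((\pm1+2\ii)\theta\bigr)\bigr| .
\]
The polynomial $\lambda^m\tilde q_j$ is the derivative of the filter
$\lambda^{m+1}q_j$ that $z_j$ applies to $x^\dagger$. Given also $\tol\ge0$, we
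return $z_{j_*}$, where $j_*$ is the first $j\ge0$ for which
\begin{equation}\label{eq:stop}
  \rho_j\le\theta^{m+1}\,\tol\qquad\text{or}\qquad\Gamma_{j+1}>1 .
\end{equation}
The first condition holds at $j=\ell_0$, so $j_*\le\ell_0$. Since $\Gamma_0=0$,
we always have $\Gamma_{j_*}\le1$.

The test adds a fixed number of scalar operations per step. Write
$w_i=A^m\pi_i(A)b$, so that $\pi_1,\pi_2,\dots$ are the orthonormal polynomials
of $\nu_*$. Then
\[
  q_j=\sum_{i\le j}\mu_i\pi_i,\qquad
  \rho_j^{-2}=\sum_{i\le j+1}\pi_i(0)^2\quad(j<\ell_0).
\]
Only values and derivatives of the $\pi_i$ at three points are needed, and these
follow from the Lanczos recurrence of section~\ref{sec:higher}. Within MINRES-QLP
they follow from the existing factors. Indeed, \eqref{eq:AU} gives
$A^2V_j=\hat W_j\hat L_j^TR_j$. If $v_i=\varphi_i(A)b$, then, up to signs,
\[
  [\pi_1\ \cdots\ \pi_j]=[\varphi_1\ \cdots\ \varphi_j]\,R_j^{-1}\hat L_j^{-T},
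\]
which amounts to two banded substitutions. Either implementation finds $z_{j_*}$
with at most $j_*+m+1$ products with $A$.

The next lemma explains why two complex points suffice. It is proved in
appendix~\ref{app:test}.

\begin{lemma}\label{lem:test}
For $0\le j\le\ell_0$ and $-\theta\le\lambda\le\theta$, we have
$\theta^{m+1}|q_j(\lambda)|\le\Gamma_j/(m+1)$.
\end{lemma}

\subsection{Distance to the TEVD solution}

\begin{theorem}\label{thm:main}
For each integer $m\ge2$ there is a constant $C_m$ with the following property.
Let $A$ be symmetric, let $\theta>0$, and put
\begin{equation}\label{eq:E}
  \E\equiv\theta^{-1}\bigl\|\,|A/\theta|^{(m-1)/2}e^{-c|A|/\theta}\,b\,\bigr\|,
  \qquad c\equiv1/4000 .
\end{equation}
If $0\le j\le\ell_0$ and $\Gamma_j\le1$, then
\begin{equation}\label{eq:every}
  \norm{z_j-x(\theta)}\le\theta^{-m-1}\rho_j+C_m\E .
\end{equation}
If in addition $j<\ell_0$ and $\Gamma_{j+1}>1$, the term containing $\rho_j$ may
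be omitted. Consequently,
\begin{equation}\label{eq:final}
  \norm{z_{j_*}-x(\theta)}\le\tol+C_m\E .
\end{equation}
\end{theorem}

\begin{proof}
Replacing $A$ by $A/\theta$, we may assume $\theta=1$. Then
$\E^2=\int|\lambda|^{m-1}e^{-|\lambda|/2000}d\nu$, and hence
\begin{equation}\label{eq:low}
  \int_{|\lambda|\le10}|\lambda|^{m-1}d\nu\le2\E^2,\qquad
  \norm{x(1)-x(10)}\le2\E .
\end{equation}
For $f\in\Pol_{j-1}$, the vector $x^\dagger-z_j$ is orthogonal to $A^mf(A)b$.
Therefore
\begin{equation}\label{eq:galerkin}
  \bigl|(z_j-x(1))^TA^mf(A)b\bigr|
  =\Bigl|\int_{|\lambda|\le1}\lambda^{m-1}f\,d\nu\Bigr|
  \le2\E^2\max_{[-1,1]}|f| .
\end{equation}
Choose $K\ge15(m+2)$, depending only on $m$, such that
\[
  256\,y^{m+1}\Phi(y/1000)\le K^2e^{-y/2000}\qquad(y\ge0).
\]
Let $J\le\ell_0$ be the first index with $\rho_J\le K\E$. For every $j<J$,
Lemma~\ref{lem:eval} applies with $s=1000$. In particular,
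$|p_j(\zeta)-1|\le\frac12$ for $|\zeta|\le10$ and $0\le j\le J$.

\smallskip
\emph{Step 1: a comparison vector.}
Let $j\le J$, and let $\tau$ be the Taylor polynomial of degree $m$ of $1/p_j$ at
the origin. Then
\[
  p_j\tau=1-\lambda^{m+1}\bar q_j,\qquad\bar q_j\in\Pol_{j-1},
\]
and we put $\bar z_j\equiv A^m\bar q_j(A)b$. (Corrections of this kind are
familiar from semi-iterative methods for singular systems \cite{EMN88,HH93}.)
Cauchy's estimate bounds the coefficient of $\lambda^i$ in $\tau$ by
$2\cdot10^{-i}$, so $|\tau(\zeta)|\le2(m+1)\max\{1,|\zeta|/10\}^m$. By the maximum
principle,
\begin{equation}\label{eq:qbar}
  |\bar q_j(\zeta)|\le a_m\equiv(3m+4)10^{-m-1}\le\tfrac1{100}
  \qquad(|\zeta|\le10).
\end{equation}
For real $|\lambda|\le10$ this gives $|\lambda^m\bar q_j|\le2a_m|\lambda^mp_j|$,
because $|p_j|\ge\frac12$ there. For $|\lambda|>10$ we have
$|\lambda^m\bar q_j-1/\lambda|=|p_j\tau/\lambda|\le2a_m|\lambda^mp_j|$. Hence
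$\norm{\bar z_j-x(10)}\le2a_m\rho_j$, and by \eqref{eq:low},
\begin{equation}\label{eq:zbar}
  \norm{\bar z_j-x(1)}\le2a_m\rho_j+2\E .
\end{equation}

\smallskip
\emph{Step 2: the error up to step $J$.}
Let $1\le j\le J$ and $f=q_j-\bar q_j$, so that $\snorm{f}=\norm{z_j-\bar z_j}$.
From \eqref{eq:galerkin}, \eqref{eq:eval} with index $j-1$, and \eqref{eq:zbar},
\begin{align*}
  \snorm{f}^2&=(z_j-x(1))^T(z_j-\bar z_j)+(x(1)-\bar z_j)^T(z_j-\bar z_j)\\
  &\le\bigl(5\E^2/\rho_{j-1}+2a_m\rho_j+2\E\bigr)\snorm{f}.
\end{align*}
Since $\rho_{j-1}>K\E$, we obtain
\begin{equation}\label{eq:diff}
  \snorm{q_j-\bar q_j}\le2a_m\rho_j+3\E .
\end{equation}
Adding \eqref{eq:zbar} gives
\begin{equation}\label{eq:early}
  \norm{z_j-x(1)}\le\rho_j+5\E\qquad(0\le j\le J),
\end{equation}
where the case $j=0$ follows from $z_0=\bar z_0=0$.

\smallskip
\emph{Step 3: $\Gamma_j<1$ up to step $J$.}
Let $1\le j\le J$. By \eqref{eq:qbar}, \eqref{eq:diff}, and \eqref{eq:eval},
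\[
  |q_j(\zeta)|\le a_m+\frac52\cdot\frac{2a_m\rho_j+3\E}{\rho_{j-1}}
  \le6a_m+\frac{15}{2K}\qquad(|\zeta|\le10).
\]
At $\zeta=\pm1+2\ii$, Cauchy's estimate gives the same bound for
$|\zeta q_j'(\zeta)|$, because $\sqrt5<10-\sqrt5$. Therefore
\[
  \Gamma_j\le(m+2)\Bigl(6a_m+\frac{15}{2K}\Bigr)\le0.24+0.5<1 .
\]

\smallskip
\emph{Step 4: the error from step $J$ on.}
Let $j\ge J$ and $\Gamma_j\le1$. The polynomial $f=q_j-\bar q_J$ lies in
$\Pol_{j-1}$. By Lemma~\ref{lem:test} and \eqref{eq:qbar}, $|f|\le\frac12$ on
$[-1,1]$. Put $y=z_j-x(1)$. Then \eqref{eq:galerkin}, \eqref{eq:zbar}, and
$\rho_J\le K\E$ give
\[
  \norm{y}^2=y^T(z_j-\bar z_J)+y^T(\bar z_J-x(1))\le\E^2+(K+2)\E\norm{y}.
\]
Hence $\norm{y}\le(K+3)\E$.

\smallskip
Steps 2 and 4 prove \eqref{eq:every} with $C_m=K+3$. If $\Gamma_{j+1}>1$, then
$j\ge J$ by Step~3, and Step~4 gives the bound without $\rho_j$. One of the two
conditions in \eqref{eq:stop} holds at $j_*$, and \eqref{eq:final} follows.
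\end{proof}

\begin{remark}
Take $m=2$ and $\tol=0$. For fixed $A$ and $b$ and all sufficiently small
$\theta$, every $\Gamma_j$ is at most $1$. Then $j_*=\ell_0$, and the returned
vector is $x_\ell=x^\dagger$. This is \cite[Theorem~5.1]{CPS11}.
\end{remark}

\begin{remark}
The first term in \eqref{eq:every} adapts to the spectrum. Every $x\in\K_j$
satisfies $\rho_j\le\norm{A^m(b-Ax)}$, and
$\norm{A^m(b-Ax(\theta))}\le2\theta^{m+1}\E$. Hence
\[
  \theta^{-m-1}\rho_j\le(\norm{A}/\theta)^{m+1}
  \min_{x\in\K_j}\norm{x-x(\theta)}+2\E .
\]
\end{remark}

\section{Perturbed singular systems}\label{sec:perturbed}

\subsection{Systems with a gap}

\begin{corollary}\label{cor:gap}
For each $m\ge2$ there are constants $\epsilon_m>0$ and $C_m'$ with the following
property. Suppose every eigenvalue of $A$ satisfies $|\lambda|\le\eta$ or
$g\le|\lambda|\le\kappa g$, where $\kappa>1$ and
$0<\epsilon\equiv\eta/g\le\epsilon_m$. Choose
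\[
  \theta=\frac{cg}{m\log(1/\epsilon)},\qquad
  \tol=2\Bigl(\frac\eta\theta\Bigr)^{(m-1)/2}\frac{\norm{b}}{\theta}.
\]
Then
\[
  \norm{z_{j_*}-x(\eta)}\le C_m'\,\epsilon^{(m-1)/2}
  \bigl(\log(1/\epsilon)\bigr)^{(m+1)/2}\,\frac{\norm{b}}{g},
  \qquad
  j_*\le2+\kappa\log\bigl(2(\kappa/\epsilon)^m\bigr).
\]
\end{corollary}

\begin{proof}
Take $\epsilon_m$ so small that $\log(1/\epsilon)\ge1$ and $\eta\le\theta<g$. Then
$x(\theta)=x(\eta)$. The weight $y^{(m-1)/2}e^{-cy}$ is at most
$(\eta/\theta)^{(m-1)/2}$ for $y\le\eta/\theta$. For $y\ge g/\theta$ it is
decreasing, so it is at most
$(g/\theta)^{(m-1)/2}\epsilon^m\le(\eta/\theta)^{(m-1)/2}$. Thus $\E\le\tol/2$,
and \eqref{eq:final} gives the error bound.

Let $p$ be the Chebyshev polynomial of degree $i$ in $\lambda^2$ for the interval
$[g^2,\kappa^2g^2]$, scaled so that $p(0)=1$. Then $|p|\le1$ on $[-g,g]$, and
$|p|\le2e^{-2i/\kappa}$ for $g\le|\lambda|\le\kappa g$. If
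$2i\ge\kappa\log(2(\kappa/\epsilon)^m)$, it follows that
$\snorm{p}\le2\eta^m\norm{b}\le\theta^{m+1}\tol$. Hence $j_*\le2i$.
\end{proof}

\begin{remark}
Let $A_0$ be symmetric with $\norm{A-A_0}\le\eta$, and suppose its nonzero
eigenvalues have modulus at least $g+\eta$. Wedin \cite{W73} proved that
$\norm{B^\dagger-A_0^\dagger}\le\frac{1+\sqrt5}2
\norm{B^\dagger}\norm{A_0^\dagger}\norm{B-A_0}$ whenever $B$ and $A_0$ have equal
rank. Applied to the truncation $B$ of $A$, this gives
$\norm{x(\eta)-A_0^\dagger b}\le(1+\sqrt5)\,\epsilon\norm{b}/g$. By
Corollary~\ref{cor:gap}, $z_{j_*}$ approximates $A_0^\dagger b$ to the same order
if $m\ge4$, and to that order times $(\log(1/\epsilon))^2$ if $m=3$. The
perturbation is allowed to change the rank.
\end{remark}

\subsection{Systems without a gap}

\begin{corollary}\label{cor:noise}
Let $A_0$ be symmetric, with $\norm{A-A_0}\le\eta$ and $\norm{b-b_0}\le\delta$.
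Put $\hat x=A_0^\dagger b_0$ and $\hat r=b_0-A_0\hat x$, and suppose that
$\hat x=|A_0|^\sigma v$ for some $\sigma>0$ and some vector $v$. Then for every
$\theta>0$,
\[
  \norm{z_{j_*}-\hat x}\le\tol+C\Bigl(\theta^\sigma\norm{v}
  +\frac{\delta+\eta\norm{\hat x}}{\theta}
  +\Bigl(\frac\eta\theta\Bigr)^{\alpha}\frac{\norm{\hat r}}{\theta}\Bigr),
\]
where $\alpha=\frac12$ if $m=2$, $\alpha=1$ if $m\ge3$, and $C$ depends only on
$m$ and $\sigma$.
\end{corollary}

\begin{proof}
Write $b=A\hat x+\hat r+e$, where $\norm{e}\le\delta+\eta\norm{\hat x}$. The
vector $x(\theta)$ is linear in $b$ and $\E$ is a seminorm in $b$. We may
therefore bound the contributions of the three terms to
$\norm{x(\theta)-\hat x}+\E$ separately and then use \eqref{eq:final}.

The term $e$ contributes at most $C\norm{e}/\theta$. The term $\hat r$ contributes
at most $C\theta^{-1}\norm{\,|A/\theta|^\alpha\hat r}$. Since $A_0\hat r=0$, we
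have $\norm{A\hat r}\le\eta\norm{\hat r}$, and the Cauchy--Schwarz inequality
gives $\norm{\,|A|^{1/2}\hat r}\le\eta^{1/2}\norm{\hat r}$.

For the term $A\hat x$, both $\norm{f_\theta(A)A\hat x-\hat x}$ and the
contribution to $\E$ are at most $C\norm{(I+\ii A/\theta)^{-N}\hat x}$, where
$N=\lceil\sigma\rceil$. The matrices $(I+\ii A/\theta)^{-1}$ and
$(I+\ii A_0/\theta)^{-1}$ are contractions and differ by at most $\eta/\theta$.
Hence
\[
  \norm{(I+\ii A/\theta)^{-N}\hat x}
  \le\norm{(I+\ii A_0/\theta)^{-N}\hat x}+N\eta\norm{\hat x}/\theta
  \le\theta^\sigma\norm{v}+N\eta\norm{\hat x}/\theta .\qedhere
\]
\end{proof}

The test \eqref{eq:stop} does not need the least-squares residual norm
$\norm{\hat r}$, which a test comparing $\norm{b-Ax}$ with the noise level would
require.

\section{Attainable accuracy}\label{sec:sharp}

The following example shows that the power of $\eta$ in Corollary~\ref{cor:gap}
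belongs to the iterates themselves and is not caused by the stopping test.

\begin{theorem}\label{thm:sharp}
Let $m\ge2$ and
\[
  A=\diag(\eta,1,2),\qquad b=[\,1\ \ 1\ \ \xi\,]^T,\qquad\xi=\eta^{(m-1)/2}.
\]
For all sufficiently small $\eta>0$ and all $\theta\in[\eta,1)$,
\[
  \min_{0\le j\le3}\norm{z_j-x(\theta)}\ge2^{-m-1}\eta^{(m-1)/2}.
\]
For $m=2$, the same lower bound holds for every MINRES-QLP iterate $W_ku_k$, with
any number of trailing entries of $u_k$ set to zero. Moreover, \eqref{eq:final}
becomes false if the exponent $(m-1)/2$ in \eqref{eq:E} is increased, whatever
the positive constants $c$ and $C_m$.
\end{theorem}

\begin{proof}
Here $\ell=\ell_0=3$ and $x(\theta)=[\,0\ \ 1\ \ \xi/2\,]^T$. All limits are taken
as $\eta\to0$. The errors of $z_0=0$ and $z_3=A^{-1}b$ are at least $1$. The vector
$[\,0\ \ 2^m\xi\ \ {-1}\,]^T$ is orthogonal to $A^mb$, and hence to $z_1$. Its
inner product with $x(\theta)$ is $(2^m-\frac12)\xi$, so
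$\norm{z_1-x(\theta)}\ge(2^m-\frac12)\xi(1+o(1))$.

The vector
\[
  y=\bigl[\,1\quad-(2-\eta)\eta^m\quad(1-\eta)\eta^m/(2^m\xi)\,\bigr]^T
\]
is orthogonal to $A^mb$ and $A^{m+1}b$. Hence
$z_2=A^{-1}b-(y^TA^{-1}b/y^Ty)\,y$, and the coefficient of $y$ is
$\eta^{-1}(1+o(1))$. The third entry of $z_2-x(\theta)$ is therefore
\[
  -2^{-m}\eta^{m-1}\xi^{-1}(1+o(1))=-2^{-m}\xi(1+o(1)).
\]
This proves the first assertion.

Now let $m=2$. By Theorem~\ref{thm:proj}, the truncations of $W_3u_3$ are
$z_0,\dots,z_3$. Those from earlier steps lie in $\K_2$, which is orthogonal to
$[\,\xi\ \ {-(2-\eta)\xi}\ \ 1-\eta\,]^T$. The distance from $x(\theta)$ to $\K_2$
is thus $\frac32\xi(1+o(1))$.

Finally, suppose \eqref{eq:final} held with an exponent $\alpha>(m-1)/2$ in
\eqref{eq:E}. Taking $\tol=0$ and $\theta=c/(\alpha\log(1/\eta))$ would give an
error of order $\eta^\alpha(\log(1/\eta))^{\alpha+1}$, contradicting the first
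assertion.
\end{proof}

In this example $x(\theta)=A_0^\dagger b$ with $A_0=\diag(0,1,2)$, whose nonzero
eigenvalues have ratio $2$. MINRES-QLP solves the problem with $A_0$ exactly. A
change of size $\eta$ in one entry leaves none of its truncated iterates within
$\sqrt\eta/8$ of that solution.

\section{Conclusion}

The vector that MINRES-QLP accumulates is the best approximation to $x^\dagger$
from $A^2\K_j$. With the test \eqref{eq:stop}, it approximates the TEVD solution
for any prescribed cut-off, with an error governed by the tolerance and by the
components of $b$ near that cut-off. The exact termination theorem of
\cite{CPS11} is the limiting case. For a singular matrix perturbed by $\eta$, with
a known gap, the worst-case attainable error has order $\sqrt\eta$ up to a
logarithmic factor. Replacing $A^2$ by $A^m$ changes this order to
$\eta^{(m-1)/2}$.

Some questions remain. Our constants are large and have not been optimized, and a
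logarithmic factor separates Corollary~\ref{cor:gap} from
Theorem~\ref{thm:sharp}. The upper bounds are for the test \eqref{eq:stop}; for a
threshold on the last diagonal of $L_k$ we have proved only the lower bound. We
have not analyzed rounding errors or tested the stopping rule numerically.

\appendix
\section{Proof of Lemma~\ref{lem:test}}\label{app:test}

We may assume $\theta=1$, $j\ge1$, and $\tilde q_j\ne0$. Put
$r=1-\lambda^{m+1}q_j$, so that $r'=-\lambda^m\tilde q_j$. The projection property
\eqref{eq:z} states that
\[
  \int\lambda^{m-1}rf\,d\nu=0\qquad(f\in\Pol_{j-1}).
\]

We first count the real zeros of $r$. Suppose $\lambda^{m-1}r$ changes sign at
fewer than $j$ points, and let $f$ be the product of the corresponding linear
factors. Then $\lambda^{m-1}rf$ has constant sign and integral zero, so it
vanishes at every atom of $\nu$. Every nonzero root of $f$ is a zero of $r$. Hence
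$r$ vanishes at all $\ell_0\ge j$ nonzero atoms. Otherwise $\lambda^{m-1}r$ has at
least $j$ sign changes. Each is a zero of $r$, apart from the one at the origin
when $m$ is even. In all cases $r$ has at least $j$ distinct real zeros if $m$ is
odd, and at least $j-1$ if $m$ is even.

Between consecutive real zeros of $r$, the derivative $r'$ changes sign. Each such
sign change is a zero of $\tilde q_j$, apart from a possible one at the origin when
$m$ is odd. Thus $\tilde q_j\in\Pol_{j-1}$ has at least $j-2$ real zeros. Since
nonreal zeros occur in pairs, all its zeros are real.

Let $\xi$ be one of these zeros, and let $x=\alpha-(1-\alpha)$ with
$0\le\alpha\le1$. Put $F(y)=\log((y-\xi)^2+4)$ and $D=(x-\xi)^2+4$. For
$y\in[-1,1]$ we have $D\le4((y-\xi)^2+4)$, and therefore
\[
  F''(y)\ge-\frac{2}{(y-\xi)^2+4}\ge-\frac8D .
\]
So $F(y)+4y^2/D$ is convex on $[-1,1]$, which gives
$F(x)\le\alpha F(1)+(1-\alpha)F(-1)+4/D$. For $x\ne\xi$ it follows that
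\[
  \log(x-\xi)^2=F(x)+\log(1-4/D)\le\alpha F(1)+(1-\alpha)F(-1).
\]
Summing over the zeros, we obtain
\[
  |\tilde q_j(x)|\le|\tilde q_j(1+2\ii)|^\alpha\,|\tilde q_j(-1+2\ii)|^{1-\alpha}
  \le\Gamma_j\qquad(-1\le x\le1).
\]
The lemma now follows from $q_j(x)=\int_0^1y^m\tilde q_j(xy)\,dy$. \qed

\end{document}
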